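# The Best Anisotropic Noise in Gradient Descent: A Sharp Trade-off between Its Condition Number and the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The shape of gradient noise affects which minimum an overparameterized model ends at. We ask how much a shape can achieve, and which shape is best. We study gradient descent with unbiased noise of small fixed magnitude, started from an overfitting global minimum, and we let the covariance be any function of the history. We derive an indicator that decides whether the teacher attracts or repels these dynamics, and obtain a sharp law from it. Suppose the teacher has $r_0$ degrees of freedom and the model has $\Delta$ redundant directions that enter at order $q$. Then exact recovery with noise of condition number $\kappa$ takes $r_0+\Delta/(1+(q-1)\kappa)$ examples, up to one example. Noise that is whitened on the range of the Hessian attains this number. No noise does better, even one that knows the teacher. In contrast, adding any fixed amount of Hessian-shaped noise to isotropic noise leaves the threshold unchanged. We prove the law globally for diagonal networks of every depth and for matrix sensing. For one hidden layer GELU, SiLU and softplus networks, the lower bound is global and the upper bound is local.

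## 1. Introduction

Stochastic gradient descent (SGD) often generalizes better than full gradient descent (Keskar et al., 2017), and the magnitude of its noise does not explain the whole gap. Zhu et al. (2019) isolated the role of shape by fixing the trace of the noise covariance $\Sigma$. They proposed $\operatorname{Tr}(H\Sigma)$, with $H$ the Hessian, as a measure of how quickly a noise leaves a minimum. They observed that curvature-aligned noise improves an overfitting solution where isotropic noise does not, and they raised the problem of designing the noise that generalizes best.

Later theory has mostly treated one shape at a time. Label noise penalizes the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). It recovers a $k$-sparse vector in $\mathbb R^d$ from $\tilde O(k^2)$ examples (HaoChen et al., 2021), and later from $O(k\log d)$ examples (Li et al., 2022). It also recovers low-rank matrices (arXiv:2612.13581). On the negative side, HaoChen et al. showed that isotropic noise has no Gibbs distribution when the teacher is zero and $n\le d/3$. Wang et al. (2021) did optimize over covariances under a trace constraint, but their objective was an upper bound on the generalization gap. To our knowledge, no sample complexity lower bound was known that holds across noise shapes.

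In this work we solve the design problem for exact recovery, for models that are nondegenerate at the teacher in the sense of Definition 2. Measuring anisotropy by the condition number $\kappa$ of $\Sigma$, we show that the critical sample size is

$$n_\kappa=r_0+\frac{\Delta}{1+(q-1)\kappa}.\tag{1}$$

Here $r_0$ is the number of degrees of freedom of the teacher, $\Delta$ is the number of redundant parameter directions, and $q$ is the order at which those directions affect the output. Anisotropy thus divides the statistical cost of overparameterization. Our contributions are as follows.

(1) We derive an indicator that decides whether the teacher attracts or repels gradient descent with an arbitrary history-dependent noise (Theorem 1).

(2) We prove both sides of Eq. (1) (Theorem 2). Above $n_\kappa$, an explicit noise that needs no knowledge of the teacher succeeds. Below $n_\kappa-1$, every noise of condition number at most $\kappa$ fails. We also find the best orientation for any prescribed noise spectrum, and show that maximizing $\operatorname{Tr}(H\Sigma)$ is the wrong goal for exact recovery (Propositions 3 and 4).

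(3) We verify the hypotheses for almost every dataset in three families of models (Proposition 5).

Our tools have known origins. The reduction to a diffusion along the minima is due to Katzenberger (1991), and Li et al. (2022) computed its coefficients. We reprove the version we need by the perturbed test function method (Kushner, 1984), because our noise depends on the history and our set of minima is singular. Radial barriers that work for all covariances of bounded condition number go back to Gilbarg and Serrin (1956) and Pucci (1966). What is new is the analysis at the singular minima, where the teacher lies, and the resulting law.

**Table 1.** Compared dynamics. Every covariance is normalized to trace one. The last column is correct up to one example.

| Dynamics | Covariance | Examples needed |
|---|---|---|
| Isotropic | $I$ | $r_0+\Delta/q$ |
| Isotropic plus Hessian-shaped | $I+A$ with $0\preceq A\preceq CH$ | $r_0+\Delta/q$ |
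| Whitened | $I+(\kappa-1)P$, with $P$ the projector onto the range of $H$ | $n_\kappa$ |
| Any adaptive rule | condition number at most $\kappa$ | at least $n_\kappa$ |

## 2. Background

Let $f(x;w)$ be a model that is analytic in $(x,w)$. The inputs $x_1,\dots,x_n$ are drawn independently from a distribution with a density, and $y_i=f(x_i;w^*)$. We call $w$ a *teacher* if $f(\cdot\,;w)=f(\cdot\,;w^*)$. Every other interpolator is *overfitting*.

To keep the weights bounded, we append a slack coordinate $\zeta$, write $\theta=(w,\zeta)\in\mathbb R^D$, and minimize

$$L=\tfrac12|F|^2,\qquad F(\theta)=\Big(f(x_1;w)-y_1,\ \dots,\ f(x_n;w)-y_n,\ \tfrac12(|\theta|^2-R^2)\Big)\in\mathbb R^N,\tag{2}$$

where $N=n+1$. The last residual only enforces $|w|\le R$. The radius may be arbitrarily large and does not enter our thresholds.

Let $J$ be the Jacobian of $F$ and let $H=J^\top J$, which is the Hessian of $L$ wherever $F=0$. We start at a global minimum $\theta_0$. Let $M$ be the connected component of $\{F=0\}$ that contains it, and let $M^\circ\subset M$ be the manifold on which $J$ has rank $N$. Sections 3 and 4 apply to any analytic $F$ for which $M$ is compact.

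**Gradient descent with unbiased noise.** Fix a learning rate $\eta>0$ with $\eta\|H\|<2$ on $M$, and consider

$$\theta_{j+1}=\theta_j-\eta\nabla L(\theta_j)+\sqrt\varepsilon\,\Sigma_j^{1/2}\xi_j,\qquad \xi_j\sim\mathcal N(0,I),\qquad \operatorname{Tr}\Sigma_j=1.\tag{3}$$

A *noise rule* chooses $\Sigma_j$ as any measurable function of the past. It may depend on $\varepsilon$, on the data and on the teacher. Let $\mathcal A$ be the closure of the set of pairs $(\theta_j,\Sigma_j)$ that the rule can produce. We assume a floor: for some $a_0>0$, we have $\Sigma\succeq a_0I$ whenever $(p,\Sigma)\in\mathcal A$ and $p\in M$. A bounded condition number implies this.

**Definition 1 (Long-run law).** Take the law of $\theta_j$ with $j$ uniform among the first $\lfloor T/\varepsilon\rfloor$ steps. A *long-run law* is any weak limit obtained by letting first $\varepsilon\to0$ and then $T\to\infty$ along subsequences.

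Long-run laws exist and are supported on $M$ (Lemma 1).

**The geometry at the teacher.** When $n$ exceeds the teacher's number of degrees of freedom, $J$ loses rank at the teacher. We consider the case in which $M$ looks like a nondegenerate cone there.

**Definition 2 (Conical set).** Let $S\subset M$ be a nonempty compact smooth submanifold of dimension $z$, on which $J$ has constant rank $r<N$. For $\theta^*\in S$, let $J_*=J(\theta^*)$, and let $\Pi$ be the projector onto the orthogonal complement of the range of $J_*$. We call $S$ *conical of order* $q\ge2$ if the following hold at every $\theta^*\in S$.

- **(C1)** $\Pi F(\theta^*+h)=Q(h)+O(|h|^{q+1})$, where $Q$ is a homogeneous polynomial map of degree $q$.
- **(C2)** If $\varphi\in\ker J_*$ is nonzero, orthogonal to $T_{\theta^*}S$, and satisfies $Q(\varphi)=0$, then $\nabla Q(\varphi)$ maps $\ker J_*$ onto the range of $\Pi$.
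- **(C3)** If $p\in M^\circ$ is near $S$ and $\theta^*$ is its nearest point in $S$, then each unit vector of $T_{\theta^*}S$ is within $C|p-\theta^*|$ of $T_pM$, with $C$ uniform.

Condition (C1) is automatic for $q=2$, and (C3) is automatic for finite $S$. Two integers will govern the results:

$$s=N-r,\qquad \Delta=D-r-z.\tag{4}$$

In our examples, $s=n-r_0$ is the number of surplus examples. The number $\Delta$ counts the directions that have zero curvature at the teacher but lead away from the set of teachers.

## 3. The behaviors of approaching the teacher

### 3.1 The recovery indicator

Let $S$ be conical. For $p\in M\setminus S$ near $S$, let $\theta^*$ be its nearest point in $S$, and put $\rho=|p-\theta^*|$ and $e=(p-\theta^*)/\rho$. By Lemma 2, the eigenvalues of $H(p)$ fall into three groups:

- $r$ *sharp* eigenvalues of order one;
- $s$ *soft* eigenvalues of order $\rho^{2q-2}$;
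- $D-N$ zero eigenvalues, whose eigenspace is $T_pM$.

Let $P_{\rm soft}$, $P_T$ and $P_S$ project onto the soft eigenvectors, onto $T_pM$, and onto $T_{\theta^*}S$. Put $P_{\rm free}=P_T-P_S$. Up to $O(\rho)$, this is a projector of rank $\Delta-s$.

**Definition 3 (Recovery indicator).**

$$\mathcal I(p,\Sigma)=(q-1)\operatorname{Tr}(\Sigma P_{\rm soft})-\operatorname{Tr}(\Sigma P_{\rm free}).\tag{5}$$

The indicator is the leading-order rate at which $\rho^2$ decreases. Noise in the free directions spreads the iterate away from $S$. Noise in the soft directions is damped by the gradient, but it leaves a drift toward lower curvature, which points to $S$.

We say that $S$ *attracts* the dynamics if every long-run law $\mu$ satisfies the following:

- $\mu(S)\ge1-C\operatorname{dist}(\theta_0,S)^2$, with $C$ independent of $\theta_0$;
- if $S=M\setminus M^\circ$, then $\mu(S)=1$ for every $\theta_0\in M$.

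We say that $S$ *repels with exponent* $\gamma>0$ if, for each $\theta_0\in M\setminus S$, there is a constant $C$ such that, for all $\delta,T>0$ and every long-run law $\mu$,

$$\mu(\rho<\delta)\le C\delta^{2+\gamma},\qquad \limsup_{\varepsilon\to0}\ \mathbb P\Big(\min_{j\le T/\varepsilon}\rho(\theta_j)\le\delta\Big)\le C(1+T)\,\delta^{\gamma}.\tag{6}$$

Here $\rho(\cdot)=\operatorname{dist}(\cdot,S)$.

**Theorem 1 (Attraction and repulsion).** Let $S$ be conical and let $c,\rho_0>0$. Consider all pairs $(p,\Sigma)\in\mathcal A$ with $p\in M$ and $0<\rho(p)<\rho_0$.

(a) If $\mathcal I(p,\Sigma)\ge c$ for all these pairs, then $S$ attracts.

(b) If $\mathcal I(p,\Sigma)+(2+\gamma)\,e^\top\Sigma e\le-c$ for all these pairs, then $S$ repels with exponent $\gamma$. The second bound in Eq. (6) remains true if each $\Sigma_j$ is multiplied by an adaptively chosen factor in $[0,1]$.

The last sentence covers annealing schedules, and also rules that switch the noise off once they are close to the teacher.

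### 3.2 How much anisotropy is needed

Let $P(\theta)$ project onto the row space of $J(\theta)$. Define the *whitened noise*

$$\Sigma^\kappa(\theta)\ \propto\ I+(\kappa-1)P(\theta).\tag{7}$$

Its condition number is at most $\kappa$. Sampling it takes one $N\times N$ linear solve, and it uses no information about $S$, $r$ or $q$.

**Theorem 2 (The sharp trade-off).** Let $S$ be conical of order $q$, let $\kappa\ge1$, and put $s_\kappa=\Delta/(1+(q-1)\kappa)$.

(a) If $s>s_\kappa$, then $S$ attracts the dynamics with noise $\Sigma^\kappa$.

(b) If $s<s_\kappa-1$, then $S$ repels the dynamics for *every* noise rule of condition number at most $\kappa$. This holds with every positive exponent below

$$\gamma_\kappa=\frac{\Delta-s-1}{\kappa}-(q-1)s-1>0.\tag{8}$$

In (b), it suffices that the compression of $\Sigma$ to $\ker J_*$ has condition number at most $\kappa+o(1)$ as $\rho\to0$.

The two regimes differ in time as well as in the limit. Below the threshold, Eq. (6) says that coming within distance $\delta$ of the teacher takes at least order $\delta^{-\gamma}/\varepsilon$ steps, and the exponent grows linearly with the redundancy $\Delta$. Above the threshold, the proof shows that the expected time spent in a fixed punctured neighborhood of $S$ is bounded on the time scale $1/\varepsilon$.

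## 4. The relationship between the best noise and the curvature

**Hessian-shaped noise.** The sharp directions carry almost all of $\operatorname{Tr}(H\Sigma)$, yet they do not appear in Eq. (5). This has the following consequence.

**Proposition 3 (Hessian-shaped noise does not move the threshold).** Let $S$ be conical. Let $\Sigma_j\propto I+A_j$ with $0\preceq A_j\preceq CH(\theta_j)$, for an arbitrary constant $C$. Then $S$ attracts if $s>\Delta/q$, and $S$ repels if $s<\Delta/q-1$.

These are the thresholds of isotropic noise. The proposition covers the covariance of label noise and the mini-batch covariance divided by the loss. It also covers low-rank truncations of $H$, and noise along the top eigenvector of $H$. The last choice can bring $\operatorname{Tr}(H\Sigma)$ arbitrarily close to its maximum under the trace constraint. A large $C$ may make the test error small, but it does not lower the number of examples needed to make it zero.

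**Noise with a prescribed spectrum.** The design problem can also be solved when all the eigenvalues of the noise are given and only its orientation is free.

**Proposition 4 (The best orientation).** Let $S$ be conical and finite. Fix $\nu_1\ge\dots\ge\nu_D>0$ with sum one, and put

$$\Phi(s)=(q-1)\sum_{i\le s}\nu_i-\sum_{i>r+s}\nu_i .$$

(a) Assign $\nu_1,\dots,\nu_N$ to the top $N$ eigenvectors of $H$ in order of *increasing* curvature, and assign the remaining values to the kernel. If $\Phi(s)>0$, then $S$ attracts.

(b) If $\Phi(s+1)<0$, then $S$ repels for every rule whose covariances have the spectrum $\nu$.

So the best rule puts its largest variance on the flattest direction that has nonzero curvature. As an illustration, take $q=2$, fixed $r$, and $\nu_i\propto i^{-a}$. The required surplus is then of order $D$ for $a<1$, of order $\sqrt D$ for $a=1$, and bounded for $a>1$.

## 5. Examples

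### 5.1 Diagonal networks

Let $f(x;w)=\langle x,w^{\odot q}\rangle$ with $w\in\mathbb R^d$ and depth $q\ge2$. The teacher has $k$ nonzero entries, where $1\le k<d$. The case $q=2$ is the model of HaoChen et al. (2021). Odd $q$ allows signed targets.

### 5.2 Matrix sensing

Let $f(X;U)=\langle X,UU^\top\rangle$, where $X$ is a symmetric $d\times d$ matrix and $U\in\mathbb R^{d\times m}$ with $m\ge d$. The teacher $M^*=U^*U^{*\top}$ has rank $k$, where $1\le k<d$.

### 5.3 One hidden layer network with fixed output layer

Let $f(x;w)=\sum_{j=1}^m\sigma(w_j\cdot x)$ with $w_j\in\mathbb R^d$. We assume that $\sigma$ is analytic, that $\sigma(0)=0$, that $\sigma'(0)\sigma''(0)\ne0$, and that the even part of $\sigma$ is not a polynomial. GELU, SiLU and softplus minus $\log2$ all qualify. The teacher has $k$ nonzero neurons, distinct up to sign, where $1\le k\le m-2$.

### 5.4 The thresholds

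| Model | $q$ | $r_0$ | $\Delta$ |
|---|---|---|---|
| Diagonal network | depth | $k$ | $d-k$ |
| Matrix sensing | $2$ | $dk-k(k-1)/2$ | $(d-k)(m-k)$ |
| One hidden layer network | $2$ | $(k+1)d$ | $(m-k-1)d$ |

**Proposition 5 (The three models are conical).** Fix $R>|w^*|$ and $n>r_0$. For almost every dataset, the set $S$ of teachers in $M$ is either empty or conical. In the latter case, $s=n-r_0$, and $q$ and $\Delta$ are as in the table. In the first two models, moreover, $S=M\setminus M^\circ$, and $S$ is nonempty whenever $|w_0|^2+|w^*|^2<R^2$.

Combining this with Theorem 2 gives Eq. (1).

- **If $r_0<n<n_\kappa-1$,** then in all three models, from every overfitting start, every noise rule of condition number at most $\kappa$ has a positive long-run test error.
- **If $n>n_\kappa$,** then in the first two models the whitened noise has zero long-run test error from every start with $|w_0|^2+|w^*|^2<R^2$. In the third model, the long-run law is on the teacher with probability tending to one as the start approaches it.

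For example, take sparse regression with $q=2$. Isotropic noise needs about $(d+k)/2$ examples. Below that, with any annealing schedule, its hitting time exponent is at least $d-2n+k-2$. Any noise that learns from $O(k\log d)$ examples must have condition number $\Omega(d/(k\log d))$ when $k\log d\ll d$. Condition number $d$ is enough to learn from $k+1$ examples.

These statements have content when overfitting minima accumulate at the teacher. By (C2) and the implicit function theorem, that happens whenever $Q$ has a nonzero root of the kind considered in (C2).

- In diagonal networks of odd depth, it happens for all $n<d$.
- In diagonal networks of even depth with Gaussian inputs, it happens with high probability for $s$ up to about $\Delta/2$ (Wendel, 1962).
- In Gaussian matrix sensing, it happens with high probability for $s$ up to about $(d-k)^2/4$ (Amelunxen et al., 2014).
- In the third model, it is a feasibility question about positive semidefinite matrices, which we do not analyze.

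## 6. Discussions

**Three known thresholds on one curve.** Setting $\kappa=0$ formally in Eq. (1) gives the codimension of the set of teachers. Yoshida et al. (2025) found a threshold of this kind for randomly sampled interpolators; see also Buzaglo et al. (2024). At $\kappa=1$, the value for diagonal networks is twice the learning coefficient of Watanabe (2009). As $\kappa\to\infty$, it tends to the optimistic sample size of Zhang et al. (2024).

**Why whitening works.** By Eq. (9) below, the whitened dynamics on $M^\circ$ is reversible with density $\prod_{i\le N}((2-\eta\lambda_i)/\lambda_i)^{\kappa/2}$, where the $\lambda_i$ are the nonzero eigenvalues of $H$. Powers of this kind are familiar from systems with two temperatures (Coolen et al., 1993). Log-determinant penalties are also known from sparse Bayesian learning (Wipf and Nagarajan, 2008), and a related volume term arises from projected noise (Menon et al., 2026). The part of Theorem 2 that has no such explicit density behind it is (b), where the dynamics need be neither reversible nor Markov.

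**What is not proved.** Our results concern the small-noise limit and exact labels, and they leave a gap of one example. We do not bound the time needed to reach a neighborhood of the teacher, which may be exponential in the dimension. Plain SGD has a degenerate covariance, so it is covered only after an isotropic floor is added. Networks with a trainable output layer have singular sets made of several intersecting pieces and fall outside Definition 2.

## 7. Conclusion

At a fixed noise magnitude, the anisotropy of the noise can be exchanged for data at the rate given by Eq. (1). Whitened noise attains this rate, and no adaptive rule beats it by more than one example. The useful part of the noise lies in the soft directions of the Hessian, which contribute almost nothing to $\operatorname{Tr}(H\Sigma)$.

## References

- Amelunxen, D., Lotz, M., McCoy, M., and Tropp, J. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
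- Blanc, G., Gupta, N., Valiant, G., and Valiant, P. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- Buzaglo, G., Harel, I., Nacson, M. S., Brutzkus, A., Srebro, N., and Soudry, D. How uniform random weights induce non-uniform bias. ICML, 2024.
- Coolen, A., Penney, R., and Sherrington, D. Coupled dynamics of fast spins and slow interactions. *Physical Review B*, 1993.
- Damian, A., Ma, T., and Lee, J. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- Gilbarg, D. and Serrin, J. On isolated singularities of solutions of second order elliptic differential equations. *Journal d'Analyse Mathématique*, 1956.
- HaoChen, J., Wei, C., Lee, J., and Ma, T. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.
- Katzenberger, G. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.
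- Keskar, N., Mudigere, D., Nocedal, J., Smelyanskiy, M., and Tang, P. On large-batch training for deep learning. ICLR, 2017.
- Kushner, H. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
- Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.
- Li, Z., Wang, T., and Arora, S. What happens after SGD reaches zero loss? ICLR, 2022.
- Łojasiewicz, S. *Ensembles semi-analytiques*. IHES, 1965.
- Menon, G., Stromme, A., and Vacher, A. On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257, 2026.
- Pucci, C. Operatori ellittici estremanti. *Annali di Matematica Pura ed Applicata*, 1966.
- Wang, B., Zhang, H., Zhang, J., Meng, Q., Chen, W., and Liu, T.-Y. Optimizing information-theoretical generalization bound via anisotropic noise of SGLD. NeurIPS, 2021.
- Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
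- Wendel, J. A problem in geometric probability. *Mathematica Scandinavica*, 1962.
- Wipf, D. and Nagarajan, S. A new view of automatic relevance determination. *Advances in Neural Information Processing Systems* 20, 2008.
- Yoshida, N., Ishikawa, I., and Imaizumi, M. Zero generalization error theorem for random interpolators via algebraic geometry. arXiv:2512.06347, 2025.
- Zhang, Y., Zhang, L., Zhang, Z., and Bai, Z. Local linear recovery guarantee of deep neural networks at overparameterization. arXiv:2406.18035, 2024.
- Zhu, Z., Wu, J., Yu, B., Wu, L., and Ma, J. The anisotropic noise in stochastic gradient descent: its behavior of escaping from sharp minima and regularization effects. ICML, 2019.

## A. Derivations and Proofs for Main Paper

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $\Gamma\theta=\theta-\eta\nabla L(\theta)$.

### A.1 The dynamics along the minima

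Fix $p\in M^\circ$. Let $\lambda_1\ge\dots\ge\lambda_N>0$ be the nonzero eigenvalues of $H$, with unit eigenvectors $u_i$, and let $P_N=I-P_T$. The second fundamental form of $M^\circ$ is $\mathrm{II}(v,v')=-J^+\nabla^2F[v,v']$.

For a smooth function $g$ on $M^\circ$, let $\nabla g$ be its intrinsic gradient, and let $Z_g=\nabla^2F[\nabla g,\cdot\,]$, an $N\times D$ matrix. Define a symmetric matrix $\mathbf Qg$ as follows, where $v,v'$ are tangent vectors:

$$\begin{aligned}
\mathbf Qg[v,v']&=\operatorname{Hess}_M g\,[v,v'],\\
\mathbf Qg[v,u_i]&=\langle \mathrm{II}(v,\nabla g),u_i\rangle,\\
\mathbf Qg[u_i,u_l]&=-\frac{\langle Ju_i,Z_gu_l\rangle+\langle Ju_l,Z_gu_i\rangle}{\lambda_i+\lambda_l-\eta\lambda_i\lambda_l}.
\end{aligned}\tag{9}$$

The last block is the unique solution of a discrete Lyapunov equation, because $|1-\eta\lambda_i|<1$. Hence $\mathbf Qg$ is smooth in $p$. The last two blocks are linear in $\nabla g$, so

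$$\mathbf Q(\chi\circ g)=\chi'(g)\,\mathbf Qg+\chi''(g)\,\nabla g\,\nabla g^\top .\tag{10}$$

A *test function* is a continuous function on $M$ that is smooth on $M^\circ$ and locally constant outside a compact subset of $M^\circ$. For such a function, we set $\mathbf Qg=0$ on $M\setminus M^\circ$.

**Lemma 1.** Fix $T$. With probability tending to one as $\varepsilon\to0$, the first $T/\varepsilon$ iterates stay in any given neighborhood of $M$. Every test function $g$ has a bounded smooth extension $G$ with $\nabla^2G=\mathbf Qg$ on $M$ such that, uniformly over stopping times $\tau\le T/\varepsilon$,

$$\mathbb E\,G(\theta_\tau)=g(\theta_0)+\frac\varepsilon2\,\mathbb E\sum_{j<\tau}\operatorname{Tr}\big(\Sigma_j\nabla^2G(\theta_j)\big)+o(1).\tag{11}$$

Only $\operatorname{Tr}\Sigma_j\le1$ is needed.

*Proof.* **Step 1: confinement.** Analytic sets are locally connected, and near each zero of $L$ we have $|\nabla L|\ge cL^\beta$ for some $\beta<1$ (Łojasiewicz, 1965). So $M$ has a bounded neighborhood $U$ whose closure contains no critical point of $L$ outside $M$, and on which $\eta\|\nabla^2L\|\le2-c$.

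The sets $U_\ell=U\cap\{L<\ell\}$ shrink to $M$ as $\ell\to0$. For small $\ell$ and $\theta\in U_\ell$, the segment from $\theta$ to $\Gamma\theta$ lies well inside $U$, and

$$L(\Gamma\theta)\le L(\theta)-c|\nabla L(\theta)|^2.$$

With probability tending to one, the first $T/\varepsilon$ noise increments all have norm at most $\varepsilon^{1/4}$. On that event, $L$ rises by at most $C\varepsilon^{1/4}$ per step. It falls whenever $\ell/2\le L<\ell$, because $|\nabla L|$ is bounded below there. Thus the exit time $\tau_\ell$ from $U_\ell$ exceeds $T/\varepsilon$ with probability tending to one.

Next, apply Taylor's formula to a smooth nonnegative compactly supported function that equals $L$ on $U$. Before $\tau_\ell$, its conditional expected increment is at most $-c|\nabla L|^2+C\varepsilon$. Summing gives

$$\mathbb E\sum_{j<\tau_\ell\wedge T/\varepsilon}|\nabla L(\theta_j)|^2\le CT,$$

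with $C$ independent of $\ell$.

**Step 2: an almost invariant extension.** Near the compact set outside which $g$ is locally constant, write $\theta=p+x$, with $p\in M^\circ$ and $x$ normal at $p$. Put

$$G(\theta)=g(p)+\tfrac12\,\mathbf Qg(p)[x,x].$$

Near the rest of $M$, extend $g$ as a locally constant function. The two definitions agree on their overlap. Away from $M$, cut $G$ off smoothly.

The derivative of the projection $\theta\mapsto p$ is $(I-W_x)^{-1}P_T$, where $\langle W_xv,v'\rangle=\langle\mathrm{II}(v,v'),x\rangle$. This gives the first two blocks of $\nabla^2G=\mathbf Qg$ on $M$. The quadratic term gives the third block.

We have $F(\theta)=Jx+O(|x|^2)$ and $J(\theta)\nabla g(p)=Z_gx+O(|x|^2)$. Therefore

$$\langle\nabla L(\theta),\nabla g(p)\rangle=\langle Jx,Z_gx\rangle+O(|x|^3).$$

Since $P_T\nabla L(\theta)=O(|x|^2)$, the point $\Gamma\theta$ has base point $p-\eta P_T\nabla L(\theta)+O(|x|^3)$. Its normal part is $x'+O(|x|^2)$, where $x'=(I-\eta H)x$. By Eq. (9),

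$$\mathbf Qg[x',x']-\mathbf Qg[x,x]=2\eta\langle Jx,Z_gx\rangle.$$

The quadratic terms in $G(\Gamma\theta)-G(\theta)$ therefore cancel, leaving $O(|x|^3)$. In this region $|x|$, $|F|$ and $|\nabla L|$ are comparable. Elsewhere in $U_\ell$, the difference is zero. Thus, on $U_\ell$,

$$|G(\Gamma\theta)-G(\theta)|\le C\sqrt\ell\,|\nabla L(\theta)|^2 .$$

**Step 3: summation.** The conditional mean of $G(\theta_{j+1})$ is

$$G(\Gamma\theta_j)+\tfrac\varepsilon2\operatorname{Tr}\big(\Sigma_j\nabla^2G(\Gamma\theta_j)\big)+O(\varepsilon^{3/2}).$$

Sum over $j<\tau\wedge\tau_\ell$. By Steps 1 and 2, the total error in Eq. (11) is at most $CT\sqrt\ell+o(1)$. Since $\ell$ is arbitrary, the lemma follows. ∎

Let $\hat\mu_T$ be a weak limit, along a sequence $\varepsilon\to0$, of the law of $(\theta_j,\Sigma_j)$ with $j$ uniform among the first $\lfloor T/\varepsilon\rfloor$ steps. It is carried by the pairs in $\mathcal A$ whose first entry lies in $M$. Along that sequence, Eq. (11) gives

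$$\min g\ \le\ g(\theta_0)+\frac T2\int\operatorname{Tr}(\Sigma\,\mathbf Qg)\,d\hat\mu_T\ \le\ \max g,\tag{12}$$

$$\limsup\ \mathbb E\,G(\theta_\tau)\ \le\ g(\theta_0)+\frac T2\int\big(\operatorname{Tr}(\Sigma\,\mathbf Qg)\big)_+\,d\hat\mu_T .\tag{13}$$

### A.2 Derivation of the indicator

**Lemma 2.** Let $S$ be conical. Every $p\in M\setminus S$ close enough to $S$ lies in $M^\circ$. At such a point, $\lambda_i\asymp1$ for $i\le r$, and $\lambda_i\asymp\rho^{2q-2}$ for $r<i\le N$. Moreover, $P_Ne=O(\rho)$ and

$$\mathbf Q(\rho^2)=2P_{\rm free}-2(q-1)P_{\rm soft}+O(\rho).\tag{14}$$

*Proof.* Let $h=p-\theta^*=\rho e$ and $\Pi^\perp=I-\Pi$. All estimates below are uniform, because $S$ is compact and $\Pi$ is smooth on it.

**Rescaling the equations.** Put $\Lambda=\Pi^\perp+\rho^{1-q}\Pi$ and $\hat J=\Lambda J(p)$. By (C1),

$$\hat J=J_*+\nabla Q(e)+O(\rho).$$

Since $F(p)=0$, we have $J_*e=O(\rho)$ and $Q(e)=O(\rho)$. Also $e\perp T_{\theta^*}S$. Hence every limit $\varphi$ of $e$ as $\rho\to0$ satisfies the hypothesis of (C2). The matrix $J_*+\nabla Q(\varphi)$ is then onto $\mathbb R^N$, because its two terms have orthogonal ranges and the second is onto the range of $\Pi$ already on $\ker J_*$.

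By compactness, the singular values of $\hat J$ are bounded above and below for small $\rho$. Since $J=\Lambda^{-1}\hat J$, this proves that $p\in M^\circ$ and gives the sizes of the eigenvalues.

Euler's identity $\nabla Q(e)e=qQ(e)$ gives $\hat Je=O(\rho)$, so $P_Ne=O(\rho)$. The intrinsic gradient of $\rho^2$ is therefore $2P_Th=2h+O(\rho^2)$. Also $\Lambda\nabla^2F=O(1/\rho)$, so

$$\mathrm{II}=-\hat J^+\Lambda\nabla^2F=O(1/\rho).$$

Write $Z=Z_{\rho^2}$. Euler's identity $\nabla^2Q(h)[h,\cdot\,]=(q-1)\nabla Q(h)$ gives

$$\Pi^\perp Z=O(\rho),\qquad \Pi Z=2(q-1)\,\Pi J+O(\rho^q).\tag{15}$$

**The tangent block.** The ambient Hessian of $\rho^2$ is $2(I-P_S)+O(\rho)$. The intrinsic Hessian differs from its restriction to $T_pM$ by $2\langle P_Nh,\mathrm{II}\rangle=O(\rho)$. By (C3), the block equals $2(P_T-P_S)+O(\rho)$.

**The mixed block.** For a unit tangent vector $v$, we have $Jv=0$. So Eq. (15) gives $\Lambda Zv=O(\rho)$. Hence $\mathrm{II}(v,\nabla\rho^2)=-\hat J^+\Lambda Zv=O(\rho)$.

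**The normal block.** If $i\le r$ or $l\le r$, the denominator in Eq. (9) is bounded below and $Z=O(\rho)$. The entry is then $O(\rho)$.

Now let $i,l>r$, and put $\omega_i=Ju_i/\sqrt{\lambda_i}$. Both $J^\top\omega_i$ and $(\Pi J)^\top\omega_i$ are $O(\rho^{q-1})$, so $(\Pi^\perp J)^\top\omega_i$ is too. The map $\Pi^\perp J=J_*+O(\rho)$ is uniformly onto the range of $J_*$. Hence $\Pi^\perp\omega_i=O(\rho^{q-1})$, and so $\Pi^\perp Ju_i=O(\rho^{2q-2})$. With Eq. (15), this gives

$$\langle Ju_i,Zu_l\rangle=2(q-1)\langle\Pi Ju_i,\Pi Ju_l\rangle+O(\rho^{2q-1})=2(q-1)\lambda_i\delta_{il}+O(\rho^{2q-1}).$$

The denominator is $(\lambda_i+\lambda_l)(1+O(\rho^2))\asymp\rho^{2q-2}$. So the entry equals $-2(q-1)\delta_{il}+O(\rho)$. ∎

By Eq. (10), Lemma 2 implies

$$\begin{aligned}
\operatorname{Tr}(\Sigma\,\mathbf Q\rho^2)&=-2\mathcal I+O(\rho),\\
\operatorname{Tr}(\Sigma\,\mathbf Q\rho^{-\gamma})&=\gamma\rho^{-\gamma-2}\big(\mathcal I+(2+\gamma)e^\top\Sigma e+O(\rho)\big).
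\end{aligned}\tag{16}$$

### A.3 Proof of Theorem 1

Shrink $\rho_0$ so that Lemma 2 applies and the $O(\rho)$ terms in Eq. (16) are at most $c/2$. Inequalities involving $\Sigma$ are meant for pairs in $\mathcal A$.

**(a) The local statement.** Let $\chi$ be smooth, concave and nondecreasing, equal to the identity on $[0,\rho_0^2/4]$, and constant beyond $\rho_0^2/2$. Put $g=\chi(\rho^2)$. By Eqs. (10) and (16), $\operatorname{Tr}(\Sigma\mathbf Qg)$ is nonpositive on $M\setminus S$, and it is at most $-c$ on $\{0<\rho\le\rho_0/2\}$.

The function $g$ is not constant near $S$, so we cut it off. Let $g_\delta=g\,\psi(\rho^2/\delta^2)$, where $\psi$ is smooth, takes values in $[0,1]$, vanishes on $[0,1]$, and equals one on $[4,\infty)$. This is a test function. By Eqs. (10) and (14), $\mathbf Qg_\delta$ is bounded uniformly in $\delta$. It vanishes for $\rho<\delta$ and equals $\mathbf Qg$ for $\rho>2\delta$.

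Since $\hat\mu_T$ is a finite measure, $\hat\mu_T(\delta\le\rho\le2\delta)\to0$ as $\delta\to0$. Apply Eq. (12) to $g_\delta$. Apply Eq. (13) to $g_\delta$ at deterministic times, and average over those times. Letting $\delta\to0$ gives

$$\hat\mu_T(0<\rho\le\rho_0/2)\le\frac{2g(\theta_0)}{cT},\qquad \int g\,d\hat\mu_T\le g(\theta_0).$$

Now $g(\theta_0)\le\rho(\theta_0)^2$, and $g\ge\rho_0^2/4$ where $\rho\ge\rho_0/2$. Letting $T\to\infty$, every long-run law $\mu$ satisfies

$$\mu(0<\rho<\rho_0/2)=0,\qquad \mu(S)\ge1-4\rho(\theta_0)^2/\rho_0^2 .$$

**(a) The global statement.** Let $\hat\mu$ be a limit of $\hat\mu_T$ whose first marginal is $\mu$. By Eq. (12),

$$\int\operatorname{Tr}(\Sigma\mathbf Qg)\,d\hat\mu=0\qquad\text{for all }g\in C_c^\infty(M^\circ).$$

Suppose that $p\in M^\circ$ is outside the support of $\mu$, so that some geodesic ball $B(p,b')$ has measure zero. Let $B(p,b)$ be any relatively compact geodesic ball in $M^\circ$ whose radius is below the injectivity radius. Put $v=b^2-\operatorname{dist}_M(p,\cdot)^2$. Let $g=e^{-A/v}$ on this ball and $g=0$ elsewhere. Then

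$$\mathbf Qg=g\Big[\Big(\frac{A^2}{v^4}-\frac{2A}{v^3}\Big)\nabla v\nabla v^\top+\frac A{v^2}\,\mathbf Qv\Big].$$

On $B(p,b)\setminus B(p,b')$ we have $|\nabla v|\ge2b'$ and $\Sigma\succeq a_0I$. So $\operatorname{Tr}(\Sigma\mathbf Qg)>0$ there once $A$ is large. It follows that $\mu(B(p,b))=0$.

The radius $b$ can be chosen locally uniformly in $p$. Hence the complement of the support of $\mu$ is both open and closed in $M^\circ$.

Now let $S=M\setminus M^\circ$. Since $M$ is connected, the closure of each component of $M^\circ$ meets $S$. Each component therefore contains points with $0<\rho<\rho_0/2$, and these lie outside the support. Thus $\mu(M^\circ)=0$.

**(b)** Let $V\ge0$ be a smooth nonincreasing function of $\rho$ that equals $\rho^{-\gamma}$ for $\rho\le\rho_0/2$ and vanishes for $\rho\ge3\rho_0/4$. For $\delta<\rho_0/2$, let $\chi_\delta$ be smooth, concave and nondecreasing, equal to the identity on $[0,\delta^{-\gamma}]$, and constant beyond $2\delta^{-\gamma}$. Then $g=\chi_\delta(V)$ is a test function. By Eqs. (10) and (16),

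$$\operatorname{Tr}(\Sigma\mathbf Qg)\le C-c\,\rho^{-\gamma-2}\,\mathbf 1\{\delta\le\rho\le\rho_0/2\},\tag{17}$$

with constants independent of $\delta$.

Apply Eq. (13) at the first time that $\rho(\theta_j)\le\delta$, truncated at $T/\varepsilon$. On $M$, we have $g\ge0$ everywhere and $g\ge\delta^{-\gamma}$ where $\rho\le\delta$. The iterates stay arbitrarily close to $M$, so

$$\limsup_{\varepsilon\to0}\ \mathbb P\Big(\min_{j\le T/\varepsilon}\rho(\theta_j)\le\delta\Big)\le\delta^\gamma\big(V(\theta_0)+CT\big).$$

This is the second bound in Eq. (6). It used only $\operatorname{Tr}(\Sigma\mathbf Qg)\le C$, which survives multiplication of $\Sigma$ by a factor in $[0,1]$.

Letting $\delta\to0$ shows that $\hat\mu_T(S)=0$. Next, insert Eq. (17) into Eq. (12) and let $\delta\to0$. For $T\ge1$, this gives

$$\int_{0<\rho\le\rho_0/2}\rho^{-\gamma-2}\,d\hat\mu_T\le C\big(1+V(\theta_0)\big).$$

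Hence $\hat\mu_T(\rho<\delta)\le C\delta^{2+\gamma}$ uniformly in $T\ge1$. The set $\{\rho<\delta\}$ is open, so the bound passes to weak limits. ∎

### A.4 Proofs of Theorem 2 and Propositions 3 and 4

We first record the spectrum of the matrix that appears in Theorem 1(b). Since $H(p)=H(\theta^*)+O(\rho)$, the projector $P_{\rm soft}+P_T$ is within $O(\rho)$ of the projector onto $\ker J_*$. By (C3), $P_{\rm free}$ is within $O(\rho)$ of a projector of rank $\Delta-s$ whose range lies in $T_pM$. By Lemma 2, $P_{\rm free}\,e=e+O(\rho)$.

Consequently, the matrix

$$B_\gamma=(q-1)P_{\rm soft}-P_{\rm free}+(2+\gamma)\,ee^\top$$

is within $O(\rho)$ of a symmetric matrix supported on $\ker J_*$ with the following nonzero eigenvalues:

- $q-1$, with multiplicity $s$;
- $1+\gamma$, with multiplicity one;
- $-1$, with multiplicity $\Delta-s-1$.

The quantity in Theorem 1(b) is $\operatorname{Tr}(\Sigma B_\gamma)$.

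**Theorem 2(a).** The matrix $\Sigma^\kappa$ is continuous at points of $M^\circ$. There,

$$\mathcal I=\frac{(q-1)\kappa s-(\Delta-s)}{D+(\kappa-1)N}+O(\rho).$$

The numerator is positive exactly when $s>s_\kappa$. Apply Theorem 1(a).

**Theorem 2(b).** Let $b\ge a_0$ be the least eigenvalue of the compression of $\Sigma$ to $\ker J_*$. Then

$$\operatorname{Tr}(\Sigma B_\gamma)\le b\,\big[\kappa\big((q-1)s+1+\gamma\big)-(\Delta-s-1)\big]+o(1).$$

The bracket is negative when $\gamma<\gamma_\kappa$. If $s+1<s_\kappa$, then

$$\Delta-s-1>\kappa(q-1)(s+1)\ge\kappa\big((q-1)s+1\big),$$

so $\gamma_\kappa>0$. Apply Theorem 1(b).

**Proposition 3.** The compression of $H(p)$ to $\ker J_*$ is $O(\rho^2)$. So the compression of $\Sigma$ is $a(I+O(\rho^2))$, where the normalizing factor $a$ is bounded below. Thus $\mathcal I=a(qs-\Delta)+O(\rho)$, which gives attraction when $s>\Delta/q$. Repulsion is Theorem 2(b) with $\kappa=1$.

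**Proposition 4.** Here $P_S=0$. The ordered rule has $\mathcal I=\Phi(s)$ near $S$, which proves (a).

For (b), recall that the trace of a product of two symmetric matrices is at most the inner product of their sorted spectra. Apply this to $B_0$, and use $q-1\ge1$. For every $\Sigma$ with spectrum $\nu$, we get

$$\operatorname{Tr}(\Sigma B_\gamma)\le(q-1)\sum_{i\le s}\nu_i+\nu_{s+1}-\sum_{i>N+1}\nu_i+\gamma+O(\rho)\le\Phi(s+1)+\gamma+O(\rho).$$

Choose $0<\gamma<-\Phi(s+1)$ and apply Theorem 1(b). ∎

### A.5 Proof of Proposition 5

**Lemma 3.** Let $g(x,\omega)$ be smooth, with $\omega$ in a manifold. Call $x_i$ *tangent* for $\omega$ if $\nabla_xg(x_i,\omega)=0$. For almost every $(x_1,\dots,x_n)$, the following holds for every $\omega$ with $g(x_i,\omega)=0$ for all $i$. If the vectors $\nabla_\omega g(x_i,\omega)$ at the tangent inputs are linearly independent, then all $n$ of these vectors are linearly independent.

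*Proof.* Consider the map $(x_1,\dots,x_n,\omega)\mapsto(g(x_i,\omega))_{i\le n}$. A covector that annihilates its differential must be supported on the tangent inputs, and it must annihilate their $\omega$-gradients. So the map is a submersion at the points in question.

Its zeros, within the open set where it is a submersion, form a manifold. By Sard's theorem, almost every $(x_1,\dots,x_n)$ is a regular value of the projection from this manifold to the inputs. That is equivalent to surjectivity of the differential in $\omega$. ∎

**A common reduction.** In each model, all teachers have norm $|w^*|<R$, so $\zeta\ne0$ at a teacher. The range of $J_*$ therefore contains the last coordinate direction, and $\Pi$ removes the last residual.

Fix a teacher, still denoted $w^*$. Let $\mathcal T$ be the space of functions $x\mapsto\nabla_wf(x;w^*)\cdot\psi$. Let $\mathcal K$ be the space of vectors $\psi$ for which this function vanishes identically. We check below that $\dim\mathcal T=r_0$.

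For an $r_0$-dimensional space of analytic functions, the determinant of the evaluations at $r_0$ points is a nonzero analytic function of those points. So, almost surely, any $r_0$ of the inputs determine an element of $\mathcal T$. It follows that $r=r_0+1$ and $s=n-r_0$, and that $\ker J_*$ is identified with $\mathcal K$.

To verify (C2), we apply Lemma 3 to

$$g(x;\psi,\varphi)=\nabla_wf(x;w^*)\cdot\psi+\frac1{q!}\nabla_w^qf(x;w^*)[\varphi,\dots,\varphi],\qquad\varphi\in\mathcal K .$$

The equation $Q(\varphi)=0$ says that $g$ vanishes at all inputs for some $\psi$. Independence of the $n$ gradients in $(\psi,\varphi)$ then says that $\nabla Q(\varphi)$ maps $\mathcal K$ onto the range of $\Pi$. So it suffices to check independence at the tangent inputs.

**Diagonal networks.** There are finitely many teachers. The space $\mathcal T$ is spanned by the $k$ input coordinates in the teacher's support, and $\mathcal K$ consists of the vectors supported elsewhere. Thus $r_0=k$ and $\Delta=d-k$.

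The projector $\Pi$ annihilates the columns of the design matrix on the support. So $\Pi F(\theta^*+h)$ is a homogeneous polynomial of degree $q$ in the remaining coordinates, which is (C1). For $\varphi\ne0$, the function $g$ is a nonzero linear function of $x$, because its coefficients off the support are $\varphi_j^q$. No input is tangent, and (C2) follows.

**Matrix sensing.** For each sign of $\zeta$, the teachers form one orbit of $U\mapsto UO$ with $O$ orthogonal. Its dimension is $z=km-k(k+1)/2$. The map $F$ is invariant under this action, so it suffices to check (C2) at one point of each orbit.

The space $\mathcal T$ corresponds to the matrices $\psi U^{*\top}+U^*\psi^\top$. It has dimension $dk-k(k-1)/2$, and so $\Delta=dm-r_0-z=(d-k)(m-k)$.

The vectors $\varphi\in\mathcal K$ that are orthogonal to the orbit are the matrices with $U^{*\top}\varphi=0$ and $\varphi U^{*\top}=0$. For such $\varphi\ne0$,

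$$g=\langle X,\ \psi U^{*\top}+U^*\psi^\top+\varphi\varphi^\top\rangle$$

is a nonzero linear function of $X$, as one sees by compressing the matrix to the kernel of $M^*$. This gives (C2).

A unit tangent vector of the orbit has the form $U^*A$, with $A$ skew and bounded. The vector $UA$ is tangent to $M$ at a nearby point $U$. This gives (C3).

**The global claims for these two models.** Apply Lemma 3 to $g=f(x;w)-f(x;w^*)$, with $\omega=\theta$ on the sphere $|\theta|=R$. At an overfitting point, $g$ is a nonzero linear function of the input, so no input is tangent. The $n$ data gradients are therefore independent on the tangent space of the sphere, and $J$ has rank $N$. Hence $S=M\setminus M^\circ$.

It remains to connect $\theta_0$ to a teacher inside $\{F=0\}$. Let $t$ run over $[0,1]$.

- For diagonal networks, take coordinatewise $q$-th roots of $(1-t)w_0^{\odot q}+t\,w^{*\odot q}$. When $q$ is even, keep the signs of $w_0$.
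- For matrix sensing, write $U_0=(U_0U_0^\top)^{1/2}O$, where $O$ has orthonormal rows. This is possible because $m\ge d$. Then take $U_t=((1-t)U_0U_0^\top+tM^*)^{1/2}O$.

Both paths interpolate the data. Along both, the squared norm is at most $|w_0|^2+|w^*|^2<R^2$, so $\zeta$ can follow continuously. Hence $S$ is nonempty.

**One hidden layer networks.** We use an elementary fact. Suppose that $\sum_la_lb_l^{2i}=0$ for infinitely many $i$, where the $b_l^2$ are distinct and nonzero. Then all $a_l=0$, as one sees by isolating the dominant term.

The function $\sigma$ has infinitely many nonzero even Taylor coefficients. So if $w$ is a teacher, then

$$\sum_j(w_j\cdot x)^{2i}=\sum_l(w_l^*\cdot x)^{2i}$$

for infinitely many $i$. Applying the fact at a generic $x$ shows that the nonzero neurons of $w$ are those of $w^*$, up to order and sign. Thus there are finitely many teachers.

Fix one of them, with nonzero neurons $w_1,\dots,w_k$. Since $\sigma'(0)\ne0$, the space $\mathcal T$ consists of the functions

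$$T_\beta(x)=\beta_0\cdot x+\sum_{l=1}^k\sigma'(w_l\cdot x)\,\beta_l\cdot x,\qquad \beta\in\mathbb R^{(k+1)d}.$$

Put $\tilde T_\beta=x\cdot\nabla T_\beta-2T_\beta$. For infinitely many $i\ge2$, the Taylor terms of degree $2i$ of both $T_\beta$ and $\tilde T_\beta$ are nonzero multiples of $\sum_l(w_l\cdot x)^{2i-1}\beta_l\cdot x$. By the fact above, if either function vanishes identically, then $\beta_1=\dots=\beta_k=0$, and hence also $\beta_0=0$.

So both families have dimension $r_0=(k+1)d$. Almost surely, any $r_0$ inputs determine an element of either family. Moreover,

$$\mathcal K=\Big\{\varphi:\ \varphi_1=\dots=\varphi_k=0,\ \ \sum_{j>k}\varphi_j=0\Big\},$$

which has dimension $\Delta=(m-k-1)d$.

In this model,

$$g=T_\beta(x)+\tfrac12\sigma''(0)\sum_{j>k}(\varphi_j\cdot x)^2.$$

Suppose that $g$ vanishes at all inputs and that $\varphi\ne0$. Then $\beta\ne0$, because the inputs span $\mathbb R^d$. At a tangent input,

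$$0=x\cdot\nabla g-2g=\tilde T_\beta(x).$$

So there are at most $r_0-1$ tangent inputs. At any $r_0$ or fewer inputs, the gradients with respect to $\beta$ are already independent. Lemma 3 now gives (C2). Condition (C1) holds because $q=2$, and (C3) holds because $S$ is finite. ∎
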